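# Information Freshness of Large UORA Networks Without Decoupling: The Best Fixed Window at High Load and Asymptotic Optimality of Exponential Backoff at Low Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average age of information (AAoI) of IEEE 802.11ax uplink OFDMA-based random access (UORA) with $N$ stations, $L$ resource units and Bernoulli arrivals of rate $\lambda$. Liu, Wang and Chen gave a closed-form AAoI for $\lambda=1$ and a fixed contention window, under a decoupling approximation. We remove the approximation and allow stochastic arrivals. Our results concern large networks, with the standard's cap on the window lifted. For a fixed window of order $N$, a closed-form expression evaluated at the root of one scalar equation gives the true AAoI with relative error $O(N^{-1/2}\log^4N)$. This holds uniformly in $L$ when the load $\lambda N/L$ exceeds $4/e^2$ by a fixed margin. Next let $N/L\to\infty$ with limiting load $\nu$. We find the best fixed window and its AAoI for $\nu>\nu_0\approx0.478$, and show that the limiting AAoI is unimodal in the window for $\nu\ge4/e^2$. For $0<\nu\le1/10$, suitably tuned binary exponential backoff asymptotically attains the universal lower bound $1/\lambda$, while no fixed window does.

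## I. Introduction

UORA lets WiFi stations (STAs) contend for several resource units (RUs) at once without being scheduled by the access point (AP). For monitoring traffic, its performance is measured by the age of information (AoI), which is the age of the newest update held by the AP. The AP controls the AoI through the initial window $W_0$ and the highest backoff level $m$.

Liu, Wang and Chen [1] posed the problem of minimizing the AAoI over $(W_0,m)$. They adopt the *decoupling approximation*, under which attempts succeed independently with a constant probability. For $m=0$ and $\lambda=1$, their Theorem 4 gives the AAoI and a lower bound in closed form. Their Theorem 5 locates the minima of an approximation of that bound. For $\lambda<1$, they also approximate the service time, conjecture that the AAoI has a single local minimum in the window, and recommend $m=0$ on heuristic and numerical grounds.

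With stochastic arrivals, a success silences an STA and a collision keeps it contending. The STAs are therefore dependent, and the network can be bistable. This paper analyzes that coupled network and makes three contributions.

Firstly, we prove an AAoI formula for fixed windows of order $N$, without decoupling (Theorem 2). When the load $\lambda N/L$ stays above $4/e^2$ by a fixed margin, the relative error is $O(N^{-1/2}\log^4N)$ for every $L$. At any load bounded away from zero, the AAoI lies, up to a vanishing relative error, between the values of the formula at the approximate fixed points.

Secondly, we optimize the true AAoI over all fixed windows as $N/L\to\infty$ (Theorem 3). We determine the optimum for limiting loads above $\nu_0\approx0.478$. For limiting loads of at least $4/e^2$, we prove the limiting form of the unimodality conjecture of [1].

Thirdly, for $N/L\to\infty$ and limiting loads in $(0,1/10]$, we determine the optimum over both $W_0$ and $m$ to first order (Theorem 4). It equals $1/\lambda$, which no scheduler can improve, and it cannot be reached with $m=0$.

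All of these results are asymptotic and let the window exceed the standard's limit of 128.

## II. Related Work

Besides [1], the closest work is that of Zhu et al. [2]. They give exact and asymptotic AAoI expressions for general backoff laws on one channel, with generate-at-will traffic and no feedback. Their STAs transmit independently, as ours do when $\lambda=1$ and $m=0$. Our contribution lies in the dependent cases. Their optimum $2.156N$ uses a backoff law that UORA does not offer.

Yavascan and Uysal [3] analyze threshold ALOHA through an explicit stationary distribution. Chen et al. [4] show that stabilized slotted ALOHA, which adapts to channel-wide collision feedback, is asymptotically age-optimal below load $1/e$. Theorem 4 reaches the same bound on a smaller range of loads, using only the UORA rule with constant parameters. A mean-field approximation of the AoI of CSMA is developed in [5].

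Bistability of ALOHA is classical [6]. Our limiting fixed-point equation, and the thresholds $4/e^2$ and $0.48$ attached to it, also arise in decoupled analyses of unit-buffer ALOHA [7], [8].

The decoupling approximation was popularized by Bianchi [9]. A unique fixed point does not suffice to justify it in steady state [10], [11], and the survey [12] lists its justification for unsaturated WLANs as an open question. Mean-field analyses with geometric backoff include [11], [13], [14]. We handle the uniform counters of UORA by a frequency-domain argument. It adapts the multiplier method of Zames and Falb [15], in the rearrangement form of Willems and Brockett [16], to the stationary finite network.

## III. System Model and Preliminaries

### A. The UORA Mechanism

We use the model of [1]. At the start of each slot, each STA independently receives an update with probability $\lambda\in(0,1]$, and it keeps only its newest update. An STA holding an undelivered update is *active*. Otherwise it is *idle*.

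At level $x\in\{0,\dots,m\}$, an active STA draws a counter uniformly from $\{0,\dots,W_x-1\}$, where $W_x=2^xW_0$. The counter falls by $L$ per slot, so the backoff lasts
$$U_x=\max\{1,\lceil \text{counter}/L\rceil\}$$
slots. A backoff *starts at $s$* if its first slot is $s+1$. It ends with an attempt in slot $s+U_x$ on a uniformly chosen RU.

The attempt succeeds if no other STA uses that RU, and the buffer is then emptied. After a failure, a backoff at level $\min\{x+1,m\}$ starts at once. An arrival at an empty buffer in slot $s+1$ starts a level-0 backoff at $s$.

We allow any integer $W_0\ge1$ unless powers of two are specified. Put
$$n=N/L,\qquad v=(1-\lambda)/\lambda,\qquad \varphi(G)=Ge^{-G}.$$
Let $f_x$, $u_x$ and $F_x$ be the mass function, mean and generating function of $U_x$. Its hazard rate is $h_x(k)=f_x(k)/\Pr\{U_x\ge k\}$.

When $m=0$, we drop the level index. We then assume $W\ge L+1$ without loss of generality, since every $W\le L+1$ gives $U\equiv1$.

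For $\Gamma\ge1$, call the network *$\Gamma$-regular* if
$$W_0\ge L+1,\qquad \lambda n\ge1/\Gamma,\qquad n/\Gamma\le u_x\le\Gamma n\quad\text{for all }x.$$
In statements about such networks, $N$ is large enough in terms of $\Gamma$. The letters $c,C$ denote positive constants that depend only on $\Gamma$.

### B. AoI in Steady State

Let $\delta(t)$ be the age of the newest update generated at STA 1. The AoI obeys $\Delta(t+1)=\delta(t)+1$ after a reception in slot $t$, and $\Delta(t+1)=\Delta(t)+1$ otherwise. The AAoI $\overline\Delta$ is the long-run time average of $\mathbb E\Delta(t)$. Since $\Delta(t+1)\ge\delta(t)+1$, every access scheme satisfies
$$\overline\Delta\ge1/\lambda.\tag{1}$$

All STAs start idle. Their backoff states form a finite Markov chain, whose time-averaged law converges to a stationary law that is symmetric in the STAs. We work with the corresponding two-sided stationary process, in which $\overline\Delta=\mathbb E\Delta(0)\in[1,\infty]$. We write $\|\cdot\|$ for the $L^2$ norm.

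Let $s(t)$ indicate a reception from STA 1. A cycle between receptions has length $X=V+K$, with $V$ idle slots and $K$ active slots. The *service time* $S\le K$ is the value to which the AoI is reset at the end of the cycle.

After a reception, let $X',X''$ be the next two cycle lengths, and let $S'$ be the service time ending the first. When $\overline\Delta<\infty$, the Palm inversion formula and invariance under a shift by one cycle [17] give
$$\mathbb E[s(0)X']=1,\qquad \overline\Delta=\mathbb E[s(0)Z],\qquad Z=S'X''+\tfrac12X''(X''-1).\tag{2}$$
These identities require no independence. For $m=0$ we have $\mathbb Es(0)\le1/u$, so Cauchy–Schwarz gives
$$\overline\Delta\ge u/2.\tag{3}$$

## IV. Analytical Framework

We first show that the conditional load on an RU stays near a solution of the fixed-point equation. We then compare one STA with a decoupled STA.

### A. The Load Process

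Let $\mathcal F_t$ contain the attempts and outcomes up to slot $t$ and the arrivals up to slot $t+1$. It does not contain the unexpired counters.

Given $\mathcal F_{t-1}$, the STAs act independently in slot $t$. STA $i$ uses any given RU with probability $\pi_i(t)$, which is its current hazard rate divided by $L$, or zero if it is idle. Define
$$G(t)=\sum_i\pi_i(t),\qquad R(t)=\sum_i\pi_i(t)^2,\qquad q_i(t)=\prod_{j\ne i}(1-\pi_j(t)).$$
We also use the following processes:

- $G_x(t)$ is the part of $G(t)$ due to level $x$.
- $B_x(t)$ is the number of level-$x$ backoffs starting at $t$.
- $A_x(t)$ is the number of failed level-$x$ attempts in slot $t$.
- $I(t)$ is the number of empty buffers at the end of slot $t$.

A function of $\zeta$ acts on a stationary sequence as a filter, with $\zeta$ the unit delay. For example, $(FB)(t)=\sum_kf(k)B(t-k)$. By the spectral theorem, an inequality between the moduli of two filters on $|\zeta|=1$ gives the same inequality between the norms of their outputs.

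**Lemma 1.** *For any window $W\ge L+1$, the mass function $f$ is nonincreasing, $h\ge L/W$ on its support, and*
$$U\le2u,\qquad Lu\le W\le3Lu,\qquad f(1)\le\frac2u,\qquad \sum_kf(k)h(k)\le\frac{2(3+\log 2u)}u.\tag{4}$$
*Let $T(\zeta)=\sum_{k\ge0}\Pr\{U>k\}\zeta^k$, so that $1-F=(1-\zeta)T$. On $|\zeta|=1$,*
$$\operatorname{Re}T\ge\tfrac12,\qquad |T|\ge\tfrac u8|F|,\qquad \operatorname{Re}(1-F)\le4|1-F|^2,\qquad \min\{1,u|1-\zeta|\}\le4|1-F|.\tag{5}$$

*Proof.* See Appendix A. ∎

Put $\varepsilon=\sqrt{(\log N)/N}$.

**Lemma 2.** *In a $\Gamma$-regular network:*

*(a) $\|G_x-F_xB_x/L\|\le C\varepsilon$ and $\mathbb ER\le C\varepsilon^2$.*

*(b) $|q_i-e^{-G}|\le2\sqrt R$ and $|\sum_i\pi_iq_i-\varphi(G)|\le\sqrt R$.*

*(c) Let $\xi(t)$ be either $A_x(t)-\mathbb E[A_x(t)\mid\mathcal F_{t-1}]$, or the number of arrivals at empty buffers in slot $t+1$ minus $\lambda I(t)$. Then $\|F_{x'}\xi/L\|\le C\varepsilon$ for every level $x'$.*

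*Proof.* See Appendix B. ∎

For $m=0$, define
$$\Phi(G)=\frac{uG+v\varphi(G)}n.\tag{6}$$
An STA with success probability $e^{-G}$ attempts at rate $1/(u+ve^{-G})$. Hence $\Phi(G)=1$ is the fixed-point equation. The next theorem does not require its root to be unique.

**Theorem 1.** *In a $\Gamma$-regular network with $m=0$, for all $k\ge0$,*
$$\|\Phi(G(t))-1\|\le C\varepsilon,\qquad \|G(t+k)-G(t)\|\le C(1+k/n)\varepsilon.$$

*Proof.* See Appendix C. ∎

### B. AAoI Analysis

Consider a *decoupled STA* with $m=0$, whose attempts succeed independently with probability $q=e^{-G}$. Its cycles are i.i.d. The variable $V$ is geometric with mean $v$ and independent of $K$, and $\mathbb E\zeta^K=qF/(1-(1-q)F)$. Therefore
$$\mathbb EX=v+\frac uq,\qquad \mathbb EX^2=v(2v+1)+\frac{2uv+\mathbb EU^2}q+\frac{2(1-q)u^2}{q^2}.\tag{7}$$

We have $S>k$ exactly when $K>k$ and no update arrives in the last $k$ slots of the cycle. Thus
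$$\mathbb ES=\sum_{k\ge0}(1-\lambda)^k\Pr\{K>k\}=\frac{1-\mathbb E(1-\lambda)^K}{\lambda}.$$
By (2), the AAoI of the decoupled STA is
$$\Delta_{\rm d}(G)=\frac{1-F(1-\lambda)}{\lambda\,[1-(1-q)F(1-\lambda)]}+\frac{\mathbb EX^2}{2\,\mathbb EX}-\frac12.\tag{8}$$

To transfer (8) to the actual network, we need a tail bound that holds from every state.

**Lemma 3.** *In a $\Gamma$-regular network, a backoff starting at $s$ ends in success with probability at least $c$, given $\mathcal F_s$. Given the history up to a reception, the next cycle satisfies $\Pr\{X'>k\}\le Ce^{-ck/n}$.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *Consider a $\Gamma$-regular network with $m=0$.*

*(a) Let $\mathcal G=\{G\ge0:|\Phi(G)-1|\le N^{-1/4}\}$. Then*
$$\min_{\mathcal G}\Delta_{\rm d}-Cn\frac{\log^3N}{N^{1/4}}\le\overline\Delta\le\max_{\mathcal G}\Delta_{\rm d}+Cn\frac{\log^3N}{N^{1/4}}.$$

*(b) Suppose that $\gamma=1-4v/(e^2n)>0$, which holds if $\lambda n>4/e^2$ or $\lambda=1$. Then $\Phi(G)=1$ has a unique root $G^*$, and*
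$$|\overline\Delta-\Delta_{\rm d}(G^*)|\le\frac{Cn\log^4N}{\gamma\sqrt N}.$$

*Proof.* See Appendix E. ∎

By (3), $\overline\Delta\ge n/(2\Gamma)$, so these bounds also control the relative error. At $\lambda=1$, (8) reduces to the expression in [1, Theorem 4], with $e^{-N/(Lu)}$ in place of $(1-1/(Lu))^{N-1}$.

## V. AAoI Optimization

### A. The Best Fixed Window

To optimize over all windows, we must exclude those that are not regular. Inequality (3) excludes large windows, and the next lemma excludes small ones.

**Lemma 4.** *There is an absolute constant $\Lambda_0$ with the following property. If $m=0$, $\Lambda\ge\Lambda_0$, $\lambda n\ge\Lambda^{-1/2}$ and $n\ge240\,u\log\Lambda$, then $\overline\Delta\ge\Lambda n/3$.*

*Proof.* See Appendix F. ∎

**Corollary 1.** *Fix $\theta>0$, and let $m=0$ and $\lambda n\ge4/e^2+\theta$. As $N\to\infty$, any window minimizing $\Delta_{\rm d}(G^*)$ has a true AAoI within a factor $1+O(N^{-1/2}\log^4N)$ of $\min_W\overline\Delta$. The bound is uniform in $L$ and $\lambda$.*

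*Proof.* The window $\max\{N,L+1\}$ is 3-regular, and both objectives are $O(n)$ there. Both are always at least $u/2$.

As $u/n\to0$, Lemma 4 gives $\overline\Delta/n\to\infty$. The same holds for $\Delta_{\rm d}(G^*)/n\ge1/(2\varphi(G^*))$. Indeed, $G^2e^{-G}\le4/e^2$ and $\Phi(G^*)=1$ give $uG^*/n\ge1-(1-\gamma)/G^*$, while $\varphi\le1/e$ gives $uG^*/n\ge1-e/4$. So $G^*\to\infty$.

Both minimizers are therefore $\Gamma$-regular for some $\Gamma=\Gamma(\theta)$, and Theorem 2(b) applies to each. ∎

Now let $n\to\infty$ and $\lambda n\to\nu\in(0,\infty]$. Here $L$ may vary with $N$, and $\nu=\infty$ includes every constant $\lambda$. Define
$$y_\nu(G)=\frac1G-\frac{e^{-G}}\nu.$$
If $W/N\to w$, the fixed-point equation becomes $y_\nu(G)=w/2$.

Wherever $y_\nu(G)>0$, put
$$b=\frac{\varphi(G)}\nu,\qquad a=1-b,\qquad \ell=\frac{\nu a}G,\qquad z=\frac G\nu(\ell\coth\ell-1),$$
and
$$J_\nu(G)=\frac{e^G}G-\frac{a^2}{3G}+\frac b\nu\cdot\frac z{1+z}.\tag{9}$$
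For $\nu=\infty$, set $J_\infty(G)=(e^G-\frac13)/G$. If $\nu>1/e$, then $J_\nu$ is defined for all $G>0$. Finally, let
$$\nu_0=\sup_{G>1}\frac{e^{-1}-e^{-G}}{1-1/G}\approx0.478.$$

**Theorem 3.** *Let $m=0$, $n\to\infty$ and $\lambda n\to\nu\in(1/e,\infty]$.*

*(a) $J_\nu$ is strictly convex on $(0,\infty)$, with a unique minimizer $G_\nu\in(0,1)$.*

*(b) If $\nu>\nu_0$, then $\min_W\overline\Delta/n\to J_\nu(G_\nu)$. A sequence of windows attains this limit if and only if $W/N\to w_\nu:=2y_\nu(G_\nu)$.*

*(c) If $\nu\ge4/e^2$ and $W/N\to w\in(0,\infty)$, then $\overline\Delta/n\to J_\nu(y_\nu^{-1}(w/2))$. This limit is strictly decreasing for $w\le w_\nu$ and strictly increasing for $w\ge w_\nu$.*

*Proof.* See Appendix G. ∎

For $\nu\ge4/e^2$, this gives a simple design rule. Find $G_\nu$ by bisection on $J_\nu'$, and use (8) to compare the two powers of two adjacent to $w_\nu N$. The better one is asymptotically optimal among all fixed power-of-two windows.

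### B. Exponential Backoff at Low Load

By Lemma 4, a fixed window must be of order $N$ to prevent congestion, even at low load. Such a window delays every first attempt. Exponential backoff can reserve its large windows for STAs that have already collided.

**Theorem 4.** *Let $n\to\infty$ and $\lambda n\to\nu\in(0,\infty)$.*

*(a) With $m=0$, $\liminf\lambda\min_W\overline\Delta>1$.*

*(b) Suppose that $\nu\le1/10$. Fix $\theta\in(0,1]$, and let $W_0$ be the power of two in $[\theta N,2\theta N)$. For every fixed $m$ that is large enough in terms of $\theta$,*
$$\limsup\lambda\overline\Delta\le1+2\theta.$$
*Consequently, $\lambda\inf_{W_0,m}\overline\Delta\to1$, even if the windows are restricted to powers of two.*

*Proof.* See Appendix H. ∎

## VI. Numerical Results

The values below are evaluations of the formulas, not simulations.

Let $\mathcal W_0$ denote the principal branch of the Lambert function. For $\nu=\infty$, the equation $J_\infty'=0$ reads $(1-G)e^G=1/3$. Hence
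$$G_\infty=1+\mathcal W_0\!\left(-\tfrac1{3e}\right)\approx0.859,\qquad w_\infty\approx2.329,\qquad J_\infty(G_\infty)\approx2.360.$$
In the same limit, the root $r_3$ of [1, Theorem 5] is asymptotic to $2N/(1+\mathcal W_0(-\frac1{2e}))\approx2.604N$. That window is about 12% too large, although it costs only about 0.5% in AAoI.

For $\nu=1$, we obtain $G_1\approx0.96$, $w_1\approx1.32$ and $J_1(G_1)\approx2.625$. The last term of (9) is exactly what the service-time approximation [1, Eq. (32)] omits in the limit. Here it is about 1.7% of the AAoI.

## VII. Conclusion

We derived the large-network AAoI of fixed-window UORA without decoupling at loads above $4/e^2$, and bounded it at smaller positive loads. As $N/L\to\infty$, we found the best fixed window for $\nu>\nu_0$ and the first-order optimum over all $(W_0,m)$ for $0<\nu\le1/10$.

Three questions remain open:

- Which fixed point does a bistable network select?
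- How far beyond $1/10$ does Theorem 4(b) extend?
- Can $m>0$ help at high load?

Our constants are not optimized, so the theorems give no numerical guarantee at the sizes allowed by the present standard.

## Appendix

### A. Proof of Lemma 1

Write $W-1=\alpha L+\beta$ with $\alpha\ge1$ and $0\le\beta<L$. Then $f(1)=(L+1)/W$, $f(k)=L/W$ for $2\le k\le\alpha$, and $f(\alpha+1)=\beta/W$. So $f$ is nonincreasing, $h\ge L/W$ on its support, and
$$2u-(\alpha+1)=\frac{(\alpha+1)\beta-(\alpha-1)}W.$$
The right side is positive if $\beta\ge1$, and it exceeds $-1$ if $\beta=0$. In both cases $U\le2u$. It follows that $W\le(\alpha+1)L\le3Lu$.

The right side is also at most $2\beta/L$. Hence $u\le W/L$ and $f(1)\le2/u$. Since $h(k)\le1/(\alpha-k+1)$ for $2\le k\le\alpha$, we have $\sum h(k)\le3+\log\alpha$. This proves (4).

A nonincreasing $f$ is a mixture of uniform laws on $\{1,\dots,j\}$, $j\le2u$. Let $c_j$ be the weights and $F^{(j)}$ the generating functions. Fejér's identity gives
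$$2\operatorname{Re}T=1+\sum_jc_j\,j\,|F^{(j)}|^2\ge1.$$
Since $\sum_jc_j(2u-j)=1$,
$$2\operatorname{Re}T-2u\sum_jc_j|F^{(j)}|^2=\sum_jc_j(2u-j)(1-|F^{(j)}|^2)\ge0.$$
By convexity, it follows that
$$|T|\ge u|F|^2,\qquad |1-F|\ge u|1-\zeta|\,|F|^2.\tag{10}$$

If $|F|\ge1/2$, (10) gives the second and fourth bounds in (5). If $|F|<1/2$, they follow from $|1-F|>1/2$ and the summation-by-parts bound $|1-\zeta||F|\le2f(1)\le4/u$.

The third bound is immediate if $|1-F|\ge1/4$. Otherwise $|F|>3/4$, and (10) gives
$$\operatorname{Re}(1-F)=\tfrac12\mathbb E|1-\zeta^U|^2\le u^2|1-\zeta|^2\le(4/3)^4|1-F|^2\le4|1-F|^2.\qquad∎$$

### B. Proof of Lemma 2

The mean number of STAs at level $x$ is $u_x\mathbb EB_x$, so $\mathbb EB_x\le N/u_x\le\Gamma L$. By (4), $m$ is bounded in terms of $\Gamma$.

Each backoff length is drawn independently of all starts up to that time and of the other lengths drawn by then. Centered functions of distinct backoffs are therefore orthogonal. Consequently, if $\mathbb E\vartheta(k,U_x)=0$ for all $k$ and $\vartheta$ vanishes for large $k$, then
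$$\Big\|\sum\vartheta(t-s,U)\Big\|^2=\mathbb EB_x\sum_{k\ge1}\mathbb E\vartheta(k,U_x)^2.\tag{11}$$
The sum on the left runs over the level-$x$ backoffs with start $s<t$, and $U$ is the length of each.

(a) Take $\vartheta(k,U)=\mathbf 1\{U\ge k\}h_x(k)-f_x(k)$. The sum in (11) is then $LG_x-F_xB_x$. By (4), its squared norm is at most
$$\mathbb EB_x\sum_kf_x(k)h_x(k)\le CL^2\varepsilon^2.$$
The left side of this display is also the contribution of level $x$ to $L^2\mathbb ER$.

(b) Comparing the products factor by factor gives $|q_i-e^{-G}|\le R/2+\pi_i$. Next, $\sum\pi_iq_i$ is the probability that a given RU carries exactly one attempt. Le Cam's inequality [18] states that a sum of independent Bernoulli($\pi_i$) variables is within $R$ of Poisson($G$) in total variation. So the second difference is at most $R$. Both differences are at most 1, and $\pi_i\le\sqrt R$, which proves (b).

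(c) The Efron–Stein inequality [19, Theorem 3.1] states that $\operatorname{Var}H\le\sum_i\mathbb E(H-H_i)^2$ when $H$ is a function of independent variables and $H_i$ does not depend on the $i$th. Silencing an attempting STA changes $A_x$ by at most 2, so $\operatorname{Var}(A_x\mid\mathcal F_{t-1})\le4LG$. The arrival noise has variance at most $\lambda\mathbb EI\le\mathbb EB_0$.

In both cases, $\xi$ is an uncorrelated sequence of variance at most $CL$. Hence
$$\|F_{x'}\xi/L\|^2\le\frac CL\sum_kf_{x'}(k)^2\le\frac CN.\qquad∎$$

### C. Proof of Theorem 1

*Step 1: a feedback equation.* At the end of slot $t$, each STA has an empty buffer, has just failed, or is in an unfinished backoff. Thus
$$I(t)=N-A(t)-\sum_{k\ge1}\Pr\{U>k\}B(t-k)-\xi'(t),$$
where $\xi'$ is the sum in (11) for $\vartheta(k,U)=\mathbf 1\{U>k\}-\Pr\{U>k\}$. In particular, $\|\xi'\|^2\le u\,\mathbb EB\le N$.

Also $B=A+\lambda I+\xi$, where $\xi$ is the arrival noise. With $D=1-\lambda+\lambda T$, we obtain
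$$DB=\lambda N+(1-\lambda)A+\xi-\lambda\xi'.\tag{12}$$
Put $P=(1-\lambda)/D$ and $Q=FP$. By (5), on the unit circle,
$$|D|\ge\tfrac12,\qquad |P|\le1,\qquad |\lambda F/D|\le8/u.$$

Let $Y=G-\varphi(G)$. By Lemma 2(a,b), $\mathbb E[A(t)\mid\mathcal F_{t-1}]/L$ is within $C\varepsilon$ of $Y(t)$ in norm. Apply the filter $F/(LD)$ to (12). The term in $\xi'$ then has norm at most $8\sqrt N/(Lu)\le C\varepsilon$, and Lemma 2 bounds the other errors. Therefore
$$G=\frac n{u+v}+QY+\mathcal E,\qquad\|\mathcal E\|\le C\varepsilon.\tag{13}$$

*Step 2: a rearrangement inequality.* Put $\sigma=e^{-2}$ and $\kappa=1+\sigma$. Since $-\sigma\le\varphi'\le1$, both $Y$ and $\kappa G-Y$ are nondecreasing functions of $G$.

For given marginals, the mean of a product is largest under the monotone coupling. As $Y(t-k)$ and $Y(t)$ have the same law,
$$\mathbb E\big[(Y(t)-Y(t-k))(\kappa G(t)-Y(t))\big]\ge0.$$
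Average over $k$ with weights $f(k)$ and insert (13). The constant term drops out, because $(1-F)Y$ has mean zero. This leaves
$$\langle(1-F)Y,(1-\kappa Q)Y\rangle\le\kappa\|(1-F)Y\|\,\|\mathcal E\|.\tag{14}$$

*Step 3: positivity at every frequency.* Write $H=1-F$. Since $|F|\le1$, we have $\operatorname{Re}H\ge|H|^2/2$. Moreover,
$$\operatorname{Re}(\bar HT)=|T|^2\operatorname{Re}(1-\bar\zeta)\ge0,\qquad 1-P=\frac{\lambda(1-\lambda)T+\lambda^2|T|^2}{|D|^2}.$$
Hence $\operatorname{Re}[\bar H(1-P)]\ge|1-P|^2|H|^2/2$.

Now use $1-\kappa Q=\kappa(1-P)+\kappa HP-\sigma$ and the third bound in (5):
$$\operatorname{Re}[\bar H(1-\kappa Q)]\ge\Big[\kappa\Big(\frac{|1-P|^2}2+\operatorname{Re}P\Big)-4\sigma\Big]|H|^2=\Big[\frac{\kappa(1+|P|^2)}2-4\sigma\Big]|H|^2.$$
The last bracket is at least $(1-7e^{-2})/2>0$. Integrating against the spectral measure of $Y$ and using (14) gives
$$\|(1-F)Y\|\le C\varepsilon.\tag{15}$$

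*Step 4: conclusion.* Since $U\le2u$, we have $|P-P(1)|\le|T-u|/u\le2u|1-\zeta|$. Also $|P-P(1)|\le2$. By (5),
$$|Q-Q(1)|\le9|1-F|,\qquad|1-\zeta^k|\le4(2+k/u)|1-F|.$$
As $Q(1)=v/(u+v)$, equation (13) can be written
$$\frac n{u+v}(\Phi(G)-1)=(Q-Q(1))Y+\mathcal E.$$
The first claim follows from (15) and $u+v\le2\Gamma n$. The second follows by applying $1-\zeta^k$ to (13). ∎

### D. Proof of Lemma 3

Every backoff length has point masses at most $2\Gamma/n$. Counting compositions shows that a sum of $r$ independent lengths is at most $k$ with probability at most $(2\Gamma k/n)^r/r!$.

Suppose STA 1 starts a backoff at $s$. Since $U_x\le2u_x$, its length $k$ lies in $[n/(2\Gamma),2\Gamma n]$ with probability at least $1/4$. Condition on $\mathcal F_s$, on such a $k$, and on the RU that STA 1 will use.

For every other STA, draw in advance the time of its next attempt, its later idle periods and backoff lengths at each level, and its RU for slot $s+k$. These draws are independent across STAs.

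The next attempt of such an STA falls in slot $s+k$ with probability at most $2\Gamma/n$. For an active STA, this holds because its residual time has a nonincreasing mass function. For an idle STA, it holds because the time includes a fresh backoff.

Now fix $r\ge1$ and one of the $2^r$ possible outcome sequences of its next $r$ attempts. Under that sequence, the following attempt falls in slot $s+k$ with probability at most
$$\frac{2\Gamma}n\cdot\frac{(4\Gamma^2)^{r-1}}{(r-1)!}.$$
Sum over all $r$ and all sequences. The probability that *some* outcome sequence puts this STA on the RU of STA 1 in slot $s+k$ is at most $C/(nL)=C/N$.

These events are independent across STAs, so STA 1 succeeds with probability at least $\frac14(1-C/N)^N\ge c$. The tail bound follows because each backoff lasts at most $2\Gamma n$ slots and $1/\lambda\le\Gamma n$. ∎

### E. Proof of Theorem 2

Let $\tilde G\in[0,2\Gamma]$ be a function of $G(1)$, so that it is $\mathcal F_0$-measurable. Put
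$$\tilde q=e^{-\tilde G},\qquad d=\|G(1)-\tilde G\|+\varepsilon\log N,\qquad M=\lceil C_1n\log N\rceil,$$
where $C_1$ is large in terms of $\Gamma$.

Since $G\le\Gamma\Phi(G)$, Theorem 1 gives $\|G\|\le C$. For $1\le t\le2M$, symmetry, Lemma 2 and Theorem 1 give
$$\mathbb E\big[L\pi_1(t)|q_1(t)-\tilde q|\big]\le\frac1n\mathbb E\Big[G(t)\big(2\sqrt{R(t)}+|G(t)-\tilde G|\big)\Big]\le\frac{Cd}n.\tag{16}$$

At each reception of STA 1 in a slot $\tau\in[1,M]$, start a decoupled STA with success probability $\tilde q$. It shares the arrivals and attempt times of STA 1 until their outcomes first differ. At an attempt in slot $t$, we couple the outcomes so that they differ with conditional probability $|q_1(t)-\tilde q|$.

Call $\tau$ *bad* if a difference occurs within the next two cycles and within $M$ slots. Each slot lies in the next two cycles of at most two receptions. By (16), the expected number of bad $\tau$ is at most $CMd/n$.

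If $\tau$ is not bad, the two STAs have the same values of
$$X'\mathbf 1\{X'+X''\le M\}\le M\qquad\text{and}\qquad Z\mathbf 1\{X'+X''\le M\}\le M^2.$$
By Lemma 3 and $\tilde q\ge e^{-2\Gamma}$, this truncation changes the conditional means of $X'$ and $Z$ by at most $Cn/N$ and $Cn^2/N$, for either STA.

Let $\mathcal N$ be the number of receptions of STA 1 in $[1,M]$, so $\mathbb E\mathcal N\le\Gamma M/n$. Put $\omega=\mathcal N(v+u/\tilde q)/M\ge0$. Averaging (2) over the slots $1,\dots,M$ gives
$$\overline\Delta=\mathbb E[\omega\,\Delta_{\rm d}(\tilde G)]+O(nd\log^2N),\qquad 1=\mathbb E\omega+O(d\log N).\tag{17}$$
Note also that $\Delta_{\rm d}(\tilde G)\le Cn$.

(a) The set $\mathcal G$ is nonempty, compact and contained in $[0,2\Gamma]$. Let $\tilde G$ be its point nearest to $G(1)$, taking the smaller in case of a tie. If $G(1)\notin\mathcal G$, then
$$|G(1)-\tilde G|\le\Gamma\big(3+|\Phi(G(1))-1|\big)\le4\Gamma N^{1/4}|\Phi(G(1))-1|.$$
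So $d\le CN^{1/4}\varepsilon$ by Theorem 1, and (17) proves (a).

(b) Put $y(G)=1/G-(v/n)e^{-G}$, so that $\Phi(G)-1=G(u/n-y(G))$. Since $G^2e^{-G}\le4/e^2$, we have $-y'(G)\ge\gamma/G^2$. Thus the root $G^*\le\Gamma$ is unique, and
$$|\Phi(G)-1|\ge\gamma G\,|1/G-1/G^*|\ge\gamma|G-G^*|/\Gamma.$$
Take $\tilde G=G^*$. Then $d\le C\varepsilon(\log N)/\gamma$, and (17) proves (b). ∎

### F. Proof of Lemma 4

Call the network *congested* at time $t$ if at least $N/2$ STAs are active in slot $t+1$. Throughout, $\Lambda$ is sufficiently large.

*Leaving congestion.* Start from a congested state and consider the next $M\in[\Lambda n,2\Lambda n]$ slots. Until $N/4$ successes have occurred, at least $N/4$ STAs are active. During that time, Lemma 1 gives
$$G\ge\frac N{4W}\ge\frac n{12u}\ge20\log\Lambda.$$

The number of attempts on $r$ given RUs is a sum of independent Bernoulli variables with total mean $rG$. By Chernoff's bound, all $r$ RUs carry a success with probability at most $e^{r-(1-1/e)rG}\le(e\Lambda^{-10})^r$.

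Let $H$ be the number of successes in such a slot. Expanding over subsets of RUs gives
$$\mathbb E[(1+\Lambda^8)^H\mid\mathcal F_{t-1}]\le(1+e\Lambda^{-2})^L.$$
Stop when the total first reaches $N/4$ and apply Markov's inequality. The block contains at least $N/4$ successes with probability at most
$$\Lambda^{-2N}e^{2eN/\Lambda}\le\Lambda^{-N}.\tag{18}$$

The probability that at least $N/4$ STAs receive nothing at their next $M$ arrival opportunities is at most $2^Ne^{-\sqrt\Lambda N/4}\le\Lambda^{-N}$. An STA that is idle after the block has either had a success or received nothing. So the network is uncongested after the block with probability at most $2\Lambda^{-N}$.

*Entering congestion.* Let $M_1=\lfloor n/4\rfloor\ge n/8$. From any state, every STA receives an update within $M_1$ steps with probability at least $(16\sqrt\Lambda)^{-N}$. At most $LM_1\le N/4$ successes occur in that time, so the network is then congested. With probability at least $1/2$, it is still congested $\lceil\Lambda n\rceil$ steps later.

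*Balance.* In steady state, the probabilities of entering and of leaving congestion over $M_1+\lceil\Lambda n\rceil$ steps are equal. Hence the network is uncongested with probability at most $4(16/\sqrt\Lambda)^N$.

Together with (18), this shows that, with probability at least $1/2$, at least $3N/4$ STAs have no success in a given block of $\lceil\Lambda n\rceil$ slots. Their ages are then at least $\Lambda n$. By symmetry, $\overline\Delta\ge3\Lambda n/8$. ∎

### G. Proof of Theorem 3

*Step 1: the limit of (8).* This step holds for every $\nu\in(0,\infty]$. Suppose $W/N\to w=2y\in(0,\infty)$. Then the network is eventually $\Gamma$-regular for some $\Gamma$, the law of $U/n$ tends to the uniform law on $[0,2y]$, and $v/n\to1/\nu$.

Both $\Phi$ and $\Delta_{\rm d}/n$ converge uniformly on compact sets. So every limit point of $\mathcal G$ is a root of $y_\nu(G)=y$. At such a root, $a=Gy$ and $1/\nu+y/q=1/\varphi(G)$. By (7),
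$$\frac{\mathbb EX^2}{2n\,\mathbb EX}\to\varphi(G)\Big[\Big(\frac1\nu+\frac yq\Big)^2-\frac y{\nu q}-\frac{y^2}{3q}\Big]=\frac{e^G}G-\frac a\nu-\frac{a^2}{3G}.$$

For finite $\nu$, we have $\ell=\nu y$ and $\ell+q=\nu/G$. With $\chi(\ell)=\ell\coth\ell-1$,
$$F(1-\lambda)\to\frac{1-e^{-2\ell}}{2\ell}=\frac1{1+\ell+\chi},\qquad \frac{\mathbb ES}n\to\frac{\ell+\chi}{\nu(\ell+\chi+q)}=\frac a\nu+\frac b\nu\cdot\frac z{1+z}.$$
For $\nu=\infty$, $\mathbb ES/n\le1/(\lambda n)\to0$. In either case $\Delta_{\rm d}(G)/n\to J_\nu(G)$. Theorem 2(a) now gives
$$\min_{y_\nu(G)=w/2}J_\nu(G)\le\liminf\frac{\overline\Delta}n\le\limsup\frac{\overline\Delta}n\le\max_{y_\nu(G)=w/2}J_\nu(G).\tag{19}$$

If instead $W/N\to0$ or $W/N\to\infty$, then $\overline\Delta/n\to\infty$, by Lemma 4 or (3), respectively.

*Step 2: convexity.* Write $J_\nu=J_\infty+E_1+E_2$, where
$$E_1=\frac{2b-b^2}{3G},\qquad E_2=\frac b\nu\cdot\frac z{1+z}.$$
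We have
$$G^3J_\infty''=e^G(G^2-2G+2)-\tfrac23\ge\tfrac43.$$
This settles convexity for $\nu=\infty$, so let $\nu$ be finite. Then $a,b\in(0,1)$, and
$$G^3E_1''=\tfrac23bG^2-\tfrac43b^2G(G-1)\ge-\tfrac23G(G-2)^+.$$

The function $\chi$ is convex, since $\chi''=2\chi/\sinh^2\ell$. The expansion $\chi=\sum_{j\ge1}2\ell^2/(\ell^2+\pi^2j^2)$ shows that $\chi/\ell^2$ decreases from $1/3$. Hence $\chi\le\ell\chi'\le2\chi\le2\ell^2/3$, and so
$$0\le\chi'\le\frac{2z}a,\qquad \frac z\nu\le\frac{a^2}{3G}.\tag{20}$$

Put $d=\max\{1,G-1\}$. Differentiation gives $b'=b(1-G)/G$, $b''=b(G-2)/G$, and
$$z'=-\chi'b'-\frac{\ell\chi'-\chi}\nu,\qquad z''=-\chi'b''+\frac G\nu\chi''\,(\ell')^2.$$
Here $\chi$ is differentiated in $\ell$, and all other functions in $G$. Therefore
$$|z'|\le\frac{2dz}{aG},\qquad z''\ge-\frac{2bz(G-2)^+}{aG}.$$

Insert these bounds in
$$\nu E_2''=\frac{b''z}{1+z}+\frac{2b'z'+bz''}{(1+z)^2}-\frac{2b(z')^2}{(1+z)^3}.$$
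Using (20), $z/(1+z)^3\le4/27$ and $ab\le1/4$, we get
$$\begin{aligned}-G^3E_2''&\le\tfrac13a^2b\,G(2-G)^++\tfrac43ab\,d^2+\tfrac23ab^2\,G(G-2)^++\tfrac{32}{81}b\,d^2\\&\le d^2+\tfrac16G(G-2)^+.\end{aligned}$$
Thus
$$G^3J_\nu''\ge e^G(G^2-2G+2)-\tfrac23-d^2-\tfrac56G(G-2)^+.$$
For $G\le2$, this is at least $1/3$. For $G>2$, it is at least $e^2(1+d^2)-\frac23-2d^2>0$. So $J_\nu$ is strictly convex.

As $G\to0$, $J_\nu\ge J_\infty\to\infty$. At $G=1$ we have $b'=0$ and $z'\ge-z$, so
$$J_\nu'(1)\ge\frac{a^2}3-\frac{bz}\nu\ge\frac{a^3}3>0.$$
Also $J_\infty'(1)=1/3$. This proves (a).

*Step 3: optimization.* Let $\nu>\nu_0$. The function $y_\nu$ is strictly decreasing on $(0,1]$, because $G^2e^{-G}\le1/e<\nu$ there. By the definition of $\nu_0$, $y_\nu(G)<y_\nu(1)$ for $G>1$. Hence $G_\nu$ is the only root when $w=w_\nu$, and (19) shows that $J_\nu(G_\nu)$ is attained.

If $W/N$ has any other subsequential limit in $[0,\infty]$, Step 1 and part (a) give a strictly larger lower limit along that subsequence. This proves (b).

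If $\nu\ge4/e^2$, then $y_\nu$ is a decreasing bijection of $(0,\infty)$. Part (c) follows from (19) and (a). ∎

### H. Proof of Theorem 4

(a) At a root of $y_\nu(G)=y>0$, formula (9) gives
$$J_\nu(G)\ge\frac1\nu+ye^G-\frac{ay}3\ge\frac1\nu+\frac{2y}3.$$
Take any subsequence of optimal windows along which $W/N\to w\in[0,\infty]$. By Step 1 of Appendix G, the lower limit of $\overline\Delta/n$ is infinite if $w\in\{0,\infty\}$, and at least $1/\nu+w/3$ otherwise. So no subsequence has $\lambda\overline\Delta\to1$. With (1), this proves (a).

(b) Pass to a subsequence with $W_0/N\to w_0\in[\theta,2\theta]$. Put
$$w_x=2^xw_0,\qquad \eta_x=4e^4/w_x,\qquad p_0=1-e^{-3/4}.$$
Since $2p_0>1$, every $m$ that is large enough in terms of $\theta$ satisfies
$$(m+1)\,p_0^{-m}\eta_m\le1/10.\tag{21}$$
Fix such an $m\ge1$. The network is then eventually $\Gamma$-regular for some $\Gamma$.

*Step 1: a stationary fluid limit.* Consider the number of level-$x$ backoffs that one STA starts in $2u_x$ consecutive slots. It is bounded by a renewal count built from that STA's own level-$x$ lengths. These counts are independent across STAs. By $f_x(1)\le2/u_x$, each exceeds $r$ with probability at most $4^r/r!$, so it has mean at most $e^4$ and bounded variance.

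The law of large numbers and Lemma 2(a) therefore give
$$\|(G_x-\eta_x)^+\|\to0.\tag{22}$$
By Lemma 2 and Cauchy–Schwarz, the following hold up to errors that vanish in $L^1$:
$$G_0=F_0(\lambda I/L),\qquad G_x=F_x\big[(1-e^{-G})(G_{x-1}+\mathbf 1\{x=m\}G_m)\big]\quad(x\ge1).$$

Rescale time by $n$. The kernel of $F_x$ converges in $L^1$ to the uniform density on $[0,w_x]$. By (22) and $\lambda I/L\le\lambda n$, each $G_x$ is thus within $o(1)$ in $L^1$ of a moving average of a bounded process. These averages are uniformly bounded and uniformly Lipschitz, and hence tight for locally uniform convergence.

Along a further subsequence, they converge in law to a stationary continuous process $(g_0,\dots,g_m)$. With $g=\sum g_x$ and $p=1-e^{-g}$, it satisfies $0\le g_x\le\eta_x$ and
$$g_x(t)=\frac1{w_x}\int_{t-w_x}^tp(s)\big(g_{x-1}(s)+\mathbf 1\{x=m\}g_m(s)\big)\,ds\qquad(x\ge1).\tag{23}$$
Moreover, $g_0\le\nu$ and $g_0$ is $(\nu/w_0)$-Lipschitz. By induction, for every $x<m$, $g_x\le\nu$ and $g_x$ is $(\nu/w_x)$-Lipschitz.

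*Step 2: if $g(t_0)<3/4$, then $g(t)<2$ for all $t\ge t_0$.* Otherwise let $t=t_0+s$ be the first later time with $g(t)=2$. Split the levels $x<m$ into three groups.

- Levels with $w_x\ge s$ contribute at most $3/4+2\nu$ to $g(t)$, by the Lipschitz bounds.
- For levels with $2w_x\le s$, iterating (23) involves $p$ only on $[t_0,t]$. So $g_x(t)\le\nu(1-e^{-2})^x$, and these levels contribute at most $\nu e^2$.
- At most one level remains, and it contributes at most $\nu$.

Adding $g_m\le\eta_m\le1/10$ gives
$$g(t)\le\tfrac34+(3+e^2)\nu+\tfrac1{10}<2,$$
a contradiction.

*Step 3: the load is small at all times.* By Poincaré recurrence, almost surely the open set $\{t:g(t)<3/4\}$ is either empty or unbounded below.

Suppose it is empty with positive probability, and condition on this shift-invariant event. The process remains stationary, and $p\ge p_0$. By (23), $\mathbb Eg_x\ge p_0\mathbb Eg_{x-1}$ for all $x\ge1$. Then (21) gives
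$$\mathbb Eg\le(m+1)p_0^{-m}\eta_m\le1/10,$$
which contradicts $g\ge3/4$.

By Step 2, therefore, $\bar g=\sup_tg(t)\le2$ almost surely. Put $\bar p=1-e^{-\bar g}$. Equation (23) gives $g_x\le\nu\bar p^{\,x}$ for $x<m$, and $g_m\le\nu\bar p^{\,m}/(1-\bar p)$. Summing yields $\varphi(\bar g)\le\nu\le1/10$.

Since $\varphi>1/10$ on $[1/8,2]$, we conclude that $\bar g<1/8$. Together with (22), this proves
$$\|(G-1/8)^+\|\to0.\tag{24}$$

*Step 4: the AAoI.* Let $G^{(j)}$ be the part of $G$ due to STAs that have failed exactly $j$ times in their current active period. Then $\mathbb EG^{(0)}\le\lambda n$. Since $1-q_i\le G$, (22) and (24) give
$$\mathbb EG^{(j+1)}\le\mathbb E[G^{(j)}G]\le\tfrac18\mathbb EG^{(j)}+o(1).$$

Active periods of STA 1 with at least $j+1$ attempts thus occur at rate $\mathbb EG^{(j)}/n\le(\nu8^{-j}+o(1))/n$. By Lemma 3, this rate is also at most $\lambda(1-c)^j$.

A period with exactly $j+1$ attempts has $K\le(2^{j+1}w_0+o(1))n$, and also $K\le2\Gamma n(j+1)$. Let $\mu=\mathbb E[s(0)K^2]$, where $K$ belongs to the cycle ending at 0. Dominated convergence gives
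$$\limsup\frac\mu n\le\sum_{j\ge0}\nu8^{-j}4^{j+1}w_0^2=8\nu w_0^2.$$

In an idle slot, $\Delta(t+1)=\delta(t)+1$. In each of the $K$ active slots of a cycle, $\Delta(t+1)\le K^-+V+K$, where $K^-$ is the length of the preceding active period. Shifting by one cycle gives
$$\mathbb E[s(0)(K^-)^2]=\mu,\qquad \mathbb E[s(0)V^2]\le\lambda\cdot\frac2{\lambda^2}.$$
Palm inversion and Cauchy–Schwarz now give
$$\overline\Delta-\frac1\lambda\le\mathbb E[s(0)K(K^-+V+K)]\le2\mu+\sqrt{2\mu/\lambda}.$$
Hence
$$\limsup\lambda\overline\Delta\le1+16\nu^2w_0^2+4\nu w_0\le1+2\theta.$$
The subsequence was arbitrary, so this bound holds for the full sequence. Letting $\theta\to0$ and using (1) completes the proof. ∎
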